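# TPM: Achieving Variation Regret without Smoothness at the Optimal Additive Cost $d^{3/4}$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive stepsizes give low regret when the observed subgradients vary little. For nonsmooth losses, the observed subgradients can vary greatly even when the loss never changes.

We show that the variation $V$ of the losses themselves controls the regret without any smoothness. On a convex set of Euclidean radius $B$ in $\mathbb R^d$, with one subgradient of norm at most $M$ per round, a randomized learner has expected regret $B\sqrt V+\tilde O(MBd^{3/4})$ against any fixed comparator. We also prove that the exponent $3/4$ is optimal against adaptive environments, even if the first term may grow by polylogarithmic factors. The upper bound comes from a Bayesian strategy, the *Tilted Posterior Mean* (*TPM*), and is not computationally efficient.

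**Categories and Subject Descriptors:** F.1.2 [Theory of Computation]: Online computation; G.1.6 [Numerical Analysis]: Optimization

**General Terms:** Algorithms, Theory

**Keywords:** online convex optimization, gradient variation, nonsmooth optimization, minimax regret

## 1. INTRODUCTION

Stochastic approximation improves a decision using one subgradient at a time:

$$x_{t+1}\leftarrow \Pi_{\mathcal X}\big(x_t-\eta_tg_t(x_t)\big).\tag{1}$$

In online convex optimization (OCO), stepsizes of order $1/\sqrt t$ give regret $O(MB\sqrt T)$ [19]. This is optimal in the worst case, but slowly changing losses should be easier.

Hazan and Kale [8] confirmed this for linear losses. Ouyang and Gray [12] treated general convex losses with NASA, a mirror descent method with variation-dependent stepsizes. In Euclidean geometry their main result, Theorem 4.5 of [12], gives

$$R(T)=O\Big(B\sqrt{\textstyle\sum_t\|g_t(x_t)-\bar g_{1:t}\|^2}+MB\log T\Big),\tag{2}$$

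where $\bar g_{1:t}$ is the running mean of the observed subgradients. The sum in (2) counts changes of the loss, but it also counts the effect of moving $x_t$. It can be of order $M^2T$ for the constant sequence $f_t(x)=M|x|$.

For smooth losses, optimistic methods remove the second effect [5, 13]. Their regret is $O(B\sqrt{V_T})$ plus a term proportional to the smoothness constant, where $V_T=\sum_t\sup_x\|\nabla f_t(x)-\nabla f_{t-1}(x)\|^2$. Later extensions [15, 17, 18] also assume smoothness. Implicit methods [3, 4] avoid it, but need access to whole loss functions. MetaGrad [16] has logarithmic regret on a fixed nonsmooth loss, but its bound has a factor $\sqrt{d\log T}$ in the leading term and an additive $d\log T$.

Some dependence on $d$ is unavoidable, because in high dimension even a fixed nonsmooth loss costs $\Omega(MB\sqrt T)$ [11]. We determine this d-dependence when it is confined to an additive term. Theorem 4.5 below gives regret

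$$B\sqrt{V}+O\big(MBd^{3/4}\log^7(2dT)\big).\tag{3}$$

Theorem 4.8 shows that any guarantee of the form $O(B\sqrt V)+A\cdot MB$ must have $A=\Omega(d^{3/4})$. Corollary 4.6 obtains the better of (2) and (3) with one learner.

The analysis builds on several known ideas. Passing to a Bayesian game and charging regret to information follows [14, 2, 9]. Overshooting the last update is optimism [5, 13], and using the gap between a convex function and its linearization appears in [17]. Observing a point at several Gaussian noise levels is related to stochastic localization [6] and chained mutual information [1]. Estimating derivatives by random perturbation follows [7], and maxima of affine functions are the classical hard instances [11].

The new ingredients are a perturbation that lets the learner measure curvature through the transposed Hessian, and an environment that hides its comparator in a subspace the learner has not yet queried.

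## 2. NOTATIONS AND ASSUMPTIONS

All vector norms are Euclidean. In round $t$ the environment chooses a convex function $f_t$ on $\mathcal X$ and a selection $g_t(x)\in\partial f_t(x)$. It may use $x_1,\dots,x_{t-1}$ and its own randomness. The learner then chooses $x_t\in\mathcal X$ and observes $g_t(x_t)$.

**ASSUMPTION 2.1.** *The set $\mathcal X\subset\mathbb R^d$ is compact, convex and contained in a ball of radius $B$. Moreover, $\|g_t(x)\|\le M$ for all $t$ and $x\in\mathcal X$.*

Let $\sigma_t$ be the Lipschitz constant of $f_t-f_{t-1}$ on $\mathcal X$. The *variation* and the *regret* are

$$V_T:=\sum_{t=2}^T\sigma_t^2,\qquad R(T,u):=\sum_{t=1}^T\big[f_t(x_t)-f_t(u)\big].$$

This $V_T$ is at most the usual gradient variation. We bound $\mathbb E R(T,u)$ for every fixed $u$. For a loss sequence fixed in advance, this includes the best point in hindsight.

In the proof of the upper bound we translate and rescale so that $M=B=1$ and $\mathcal X$ lies in the unit ball. We extend $f_t$ to $\mathbb R^d$ as the supremum of its linearizations with slopes $g_t(x)$, $x\in\mathcal X$. The extension is convex and 1-Lipschitz. For a sufficiently large absolute constant $C_0$, put

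$$n:=C_0dT,\qquad L:=\log n,\qquad \tau:=d^{-1/4},\qquad\varepsilon:=n^{-100}.$$

A Gaussian variable exceeds $L$ standard deviations with probability at most $2n^{-L/2}$. All resulting truncation errors below are $O(n^{-200})$, and we call them *negligible*.

We write $I(\cdot\,;\cdot)$ for mutual information and $H^2(P,Q):=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $H^2(P,Q)\le \mathrm{KL}(P\|Q)$.

## 3. TILTED POSTERIOR MEAN (TPM)

Fix an $\varepsilon$-net $\mathcal N\subset\mathcal X$ with $\log|\mathcal N|=O(dL)$. The learner plays in $\mathcal N$ and rounds each subgradient to a fixed finite $\varepsilon$-net of the unit ball.

TPM is given a finitely supported prior on pairs consisting of a deterministic environment and a comparator $U\in\mathcal N$. The minimax theorem will remove the prior. Let $O_t$ consist of the learner's random draws and the rounded subgradient in round $t$. We write $\mathbb E_t$ and $I_t$ for quantities conditioned on $O_1,\dots,O_{t-1}$, and set

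$$\mu_t:=\mathbb E_tU,\qquad b_t:=\mu_t-\mu_{t-1},\qquad Y:=U-\mu_t,$$

with $b_1=0$. Note that $\|Y\|\le2$.

An *atom* is a pair of functions $(a,\ell)$ of $U$ such that

$$n^{-5}\le a\le3L^{-4},\qquad|\ell|\le\tau a,\qquad\|\mathbb E_t[\ell Y]\|\le\tau^3\mathbb E_ta.\tag{4}$$

Its *displacement* is $v:=\mathbb E_t[\ell Y]$ and its *price* is $\kappa:=\tau^3(\max a)\mathbb E_ta$. Lemma 4.2 will write $b_t$ as a sum of displacements plus a small remainder.

Let $W:=U+\tau Z$, where $Z\sim N(0,\mathrm{Id})$ is independent of everything else and is the same in all rounds. The learner never observes $W$. Put $m:=\mathbb E_t[Y\mid W]$, and for each atom define

$$\bar a:=\mathbb E_t[a\mid W],\qquad\Gamma:=\mathbb E_t[\bar a\,mm^\top],\qquad\rho:=\tau^2\mathbb E_ta.$$

Let $P$ project onto the eigenspaces of $\Gamma$ with eigenvalues at least $\rho$. Let $\Lambda$ equal $\rho\Gamma^{-1}$ on the range of $P$ and zero on its orthogonal complement. Then

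$$\|\Lambda\|\le1,\qquad\Gamma\Lambda=\rho P,\qquad\|v\|\le\tau\rho,\qquad\kappa=\tau\rho\max a.\tag{5}$$

**Algorithm 1** (TPM, round $t$)

1. Take the $k\le3L^2$ atoms of Lemma 4.2, with no atoms when $t=1$. Set $\hat b_t:=\sum_iv_i$ and $K:=3\sqrt{\pi k/2}$.
2. Draw independent $\gamma_i\sim N(0,1)$ and $\xi_i\sim N(0,\mathrm{Id})$ for $i\le k$. Call their collection $\omega$.
3. Set $\zeta:=\sum_i(K\gamma_iv_i+\rho_iP_i\xi_i)$ and $z:=\mu_t+\hat b_t+\zeta$.
4. Play a point $x_t\in\mathcal N$ nearest to $z$. Observe the rounded subgradient $g$ and update the posterior.

The perturbation comes from a random tilt of the posterior. Indeed, (5) gives

$$\zeta=\mathbb E_t[\phi Y\mid\omega],\qquad\phi:=\sum_i\big(K\gamma_i\ell_i(U)+\bar a_i\langle\xi_i,\Lambda_im\rangle\big).\tag{6}$$

Given $(U,W,f_t)$, the variable $\phi$ is centered Gaussian with standard deviation $O(L^{-2})$. Hence $|\phi|\le1/9$ except with negligible probability. By (4), we also have $|\sum_i\ell_i|\le1/9$, and the linear map $\omega\mapsto\zeta$ has norm at most 1.

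Whenever $|\psi|\le1/2$, the point $\mu_t+\mathbb E_t[\psi Y]=\mathbb E_t[(1+\psi-\mathbb E_t\psi)U]$ lies in $\mathcal X$. Apply this to multiples of $\sum_i\ell_i$, and to $\sum_i\ell_i$ plus the truncation of $\phi$. This gives

$$\mu_t-\hat b_t,\ \mu_t-2\hat b_t\in\mathcal X,\qquad\mathbb E_t\|x_t-z\|^2\le4\varepsilon^2.\tag{7}$$

Finally, $g$ is an approximate subgradient at $z$. For every $y\in\mathbb R^d$,

$$h(y):=f_t(z)+\langle g,y-z\rangle\le f_t(y)+2\|x_t-z\|+\varepsilon\|y-z\|.\tag{8}$$

Section 4 analyzes TPM and gives the lower bound. Section 5 applies the result to stochastic optimization.

## 4. TPM FOR ONLINE LEARNING

### 4.1 General Convex Functions

We measure progress at several resolutions. Let $s_j:=2^{-j}$ and choose $J\ge0$ with $\tau^2\le s_J<2\tau^2$. For an independent $d$-dimensional Brownian motion $\mathsf B$, set

$$W_0:=0,\qquad W_j:=U+\mathsf B(s_j^2)\quad(1\le j\le J),\qquad W_{J+1}:=U.$$

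Let $H^2_{t,j}$ be the $H^2$ distance between the posterior laws of $W_{j+1}$ before rounds $t$ and $t-1$. Define

$$\mathcal D_t:=\sum_{j=0}^Js_j^2H_{t,j}^2,$$

$$\mathcal I_t:=\tau I_t(U;O_t)+\tau^{-1}I_t(W;O_t)+\tau^{-3}\mathbb E_t\|\delta_t\|^2,$$

where $\mathcal D_1:=0$ and $\delta_t:=\mathbb E_{t+1}[U\mid W]-\mathbb E_t[U\mid W]$.

**LEMMA 4.1.** *We have*

$$\sum_t\mathbb E\|b_t\|^2\le1,\qquad\sum_t\mathbb E\mathcal D_t=O(L),\qquad\sum_t\mathbb E\mathcal I_t=O(L\tau^{-3}).$$

PROOF. Both $b_t$ and $\delta_t$ are increments of martingales in the unit ball. Each therefore has total second moment at most 1.

By the chain rule, the total information about $U$ is at most $\log|\mathcal N|=O(L\tau^{-4})$. For a copy of $U$ with independent Gaussian noise of variance $s^2$ per coordinate, the total information is at most

$$I(U;U+sZ)\le\mathbb E\,\mathrm{KL}\big(N(U,s^2\mathrm{Id})\,\|\,N(0,s^2\mathrm{Id})\big)\le\frac1{2s^2}.$$

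This proves the last claim. Since $H^2\le\mathrm{KL}$, each level $j<J$ contributes at most 2 to $\sum_t\mathbb E\mathcal D_t$, and level $J$ contributes $O(L)$. □

We next construct the atoms.

**LEMMA 4.2.** *For $t\ge2$ there are at most $3L^2$ atoms such that, with $r_t:=b_t-\sum_iv_i$,*

$$\sum_i\kappa_i=O\big(L^2\tau^{-3}\mathcal D_t+Ln^{-2}\big),\qquad\|r_t\|=O\big(L^6\tau^{-3}\mathcal D_t+Ln^{-2}\big).$$

PROOF. Let $p$ and $q$ be the current and previous posteriors of $U$. In this proof, expectations are under $p':=(1-n^{-10})p+n^{-10}q$. This changes expectations of bounded quantities by $O(n^{-10})$. By convexity, it does not increase any of the $H^2$ distances to $q$.

Let $\mathcal G_j:=\sigma(W_0,\dots,W_j)$ and $\Theta_j:=\mathbb E[q(U)/p'(U)\mid\mathcal G_j]\le n^{10}$. Brownian increments are independent, so $\Theta_j$ is the likelihood ratio of the two laws of $W_j$. With $D_j:=\Theta_j-\Theta_{j+1}$,

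$$b_t=\sum_{j=0}^J\mathbb E[D_jY]+O(n^{-10}),\qquad\mathbb E[D_j\mid\mathcal G_j]=0.$$

Let $\psi(x):=\min\{x^2,|x|\}$. It satisfies $\psi(x-1)\le6(\sqrt x-1)^2$ for $x\ge0$, and $\psi(x+y)\le4\psi(x)+4\psi(y)$. Data processing therefore gives

$$\mathbb E\psi(D_j)\le48H^2_{t,j}.\tag{9}$$

Fix $j$ and put $\lambda:=Ls_j\tau^{-3}\ge1/\tau$. Split $D_j$ into pieces according to the size of $\lambda|D_j|$:

- one large piece, where this size exceeds $L^{-4}$;
- middle pieces, where it lies in $(\alpha/2,\alpha]$, for $\alpha=2^{-i}L^{-4}$ and $0\le i\le2\log_2n$;
- one remaining piece, where it is at most $n^{-2}$.

There are at most $3L^2$ middle pieces over all levels.

For a piece $D$, put $\tilde D:=D-\mathbb E[D\mid\mathcal G_j]$ and $D^*:=|D|+\mathbb E[|D|\mid\mathcal G_j]$. The variables $\tilde D$ sum to $D_j$, and $\mathbb E[\tilde DY]=\mathbb E[\tilde D(U-W_j)]$. Every fixed one-dimensional projection of $U-W_j$ has magnitude at most $Ls_j$, apart from a negligible tail. Hence, up to a negligible error,

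$$\|\mathbb E[\tilde DY]\|\le Ls_j\mathbb ED^*=2Ls_j\mathbb E|D|.\tag{10}$$

For a middle piece define

$$\ell:=\mathbb E[\tilde D\mid U],\qquad a:=\lambda\mathbb E[D^*\mid U]+n^{-5}.$$

Then $a\le2\alpha+n^{-5}$ and $|\ell|\le\tau a$. The last condition in (4) follows from (10), because the added $n^{-5}$ absorbs both the tail and the change from $p'$ to $p$. Since $\alpha|D|\le2\lambda D^2$, the price is at most $8\tau^3\lambda^2\mathbb ED^2+O(n^{-5})$. Middle pieces satisfy $|D|\le1$, so summing with (9) proves the first claim.

The other pieces go into $r_t$. The large piece satisfies $|D|\le\lambda L^4\psi(D_j)$. By (9) and (10), it contributes $O(L^6\tau^{-3}s_j^2H^2_{t,j})$. The remaining piece contributes $O(n^{-2})$. □

The next lemma is the key estimate. Define

$$\mathcal E_t:=\mathbb E_t\langle g,\zeta\rangle,\qquad\Delta_t:=\mathcal E_t-\mathbb E_t\big[\phi\langle g,Y\rangle\big].$$

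The quantity $\mathcal E_t$ measures the curvature met by the perturbation. Convexity will let us subtract a multiple of $\mathbb E_t[\phi\langle g,Y\rangle]$ from the regret, so we need the two to be close.

**LEMMA 4.3.** *We have* $|\Delta_t|=O\big(L^5\mathcal I_t+L^4\sum_i\kappa_i+1/n\big)$.

PROOF. Condition on the past. Let $\mathbb P$ be the joint law of $(U,W)$ and $O_t$, and let $\mathbb Q$ be the product of their two laws. By (6),

$$\Delta_t=(\mathbb E_{\mathbb Q}-\mathbb E_{\mathbb P})\big[\phi\langle g,Y\rangle\big].$$

Here $\mathrm{KL}(\mathbb P\|\mathbb Q)=I_t(U;O_t)$. For the marginals on $(W,O_t)$, the divergence is $I_t(W;O_t)$.

We can realize $\mathbb Q$ by drawing the environment independently of $(U,W)$. Under either law, $\omega$ is standard Gaussian given $(U,W)$ and the environment. Fix one atom and drop its index. By (7), (8) and Lemma A.2, the following exchanges alter a conditional expectation by $O(\varepsilon^{1/4}/\rho)=O(n^{-19})$:

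$$\gamma\langle g,Py\rangle\ \leftrightarrow\ \frac K\rho\langle\xi,y\rangle\langle g,v\rangle,\qquad\langle\xi,Py\rangle\langle g,Py'\rangle\ \leftrightarrow\ \langle\xi,Py'\rangle\langle g,Py\rangle.\tag{11}$$

Here $y,y'$ may be any functions of $(U,W)$ with norm at most 2. We split this atom's contribution to $\phi\langle g,Y\rangle$ into four terms. Exchange and truncation errors total $O(1/n)$ and are omitted.

*Term 1: $K\gamma\ell\langle g,Y-Pm\rangle$.* Fix a vector $e$ with $\|e\|\le1$. By the definition of $P$, we have $\mathbb E_t[a\langle e,m-Pm\rangle^2]\le\rho$.

Also $Y-m=-\tau(Z-\mathbb E_t[Z\mid W])$. Jensen's and the Cauchy–Schwarz inequalities show that $X:=\langle e,Z-\mathbb E_t[Z\mid W]\rangle$ satisfies $\mathbb E_t\exp(sX)\le\exp(2s^2)$. Truncating $X$ at $2L$ and using $a\ge n^{-5}$ gives $\mathbb E_t[a\langle e,Y-m\rangle^2]\le5L^2\rho$.

Thus $\Psi:=\ell\langle g,Y-Pm\rangle$ satisfies $|\Psi|\le\tau$ and $\mathbb E_{\mathbb Q}\Psi^2=O(L^2\tau\kappa)$. By Lemma A.1, the term contributes $O\big(KL(\tau I_t(U;O_t)+L^2\kappa)\big)$.

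*Term 2: $K\gamma\ell\langle g,Pm\rangle$.* The first exchange in (11) replaces this by $K^2\langle\xi,m\rangle\Psi$, where $\Psi:=\ell\langle g,v\rangle/\rho$. By (4) and (5), $|\Psi|\le\tau^2a\le\tau$ and $\mathbb E_{\mathbb Q}\Psi^2\le\tau\kappa$. By Lemma A.1, the contribution is $O\big(K^2L(\tau I_t(U;O_t)+\kappa)\big)$.

*Term 3: $\bar a\langle\xi,\Lambda m\rangle\langle g,Y-m\rangle$.* Its mean under $\mathbb Q$ is zero. Under $\mathbb P$, conditioning on $(W,O_t)$ replaces $Y-m$ by $\delta_t$. Young's inequality bounds the absolute mean by

$$\tau^{-3}\mathbb E_t\|\delta_t\|^2+\tau^3\mathbb E_t\bar a^2\le\tau^{-3}\mathbb E_t\|\delta_t\|^2+\kappa.$$

*Term 4: $\bar a\langle\xi,\Lambda m\rangle\langle g,m\rangle$.* For $j\ge0$, let $\Pi_j$ be the spectral projection of $\Gamma$ on $[2^j\rho,2^{j+1}\rho)$. Put $\Pi_{-1}:=\mathrm{Id}-P$. Since $\|\Gamma\|\le4\rho/\tau^2$, only $O(L)$ of these are nonzero. Expand the term as

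$$\sum_{i\ge0,\ j\ge-1}\bar a\langle\xi,\Lambda\Pi_im\rangle\langle g,\Pi_jm\rangle.$$

If $j\le i$, set $(A,A'):=(2^i\Lambda\Pi_i,\,2^{-i}\Pi_j)$. If $j>i$, apply the second exchange in (11) and set $(A,A'):=(\Pi_j,\,\Lambda\Pi_i)$. In both cases the summand becomes $\langle\xi,Am\rangle\Psi$, where

$$\Psi:=\bar a\langle g,A'm\rangle,\qquad\|A\|,\|A'\|\le1,\qquad\|A'\Gamma A'\|\le2\rho.$$

The summand depends only on $(W,O_t)$. Moreover, $|\Psi|\le1/\tau$ and $\tau\mathbb E_{\mathbb Q}\Psi^2\le2\kappa$. Applying Lemma A.1 to all $O(L^2)$ summands gives $O\big(L^3(\tau^{-1}I_t(W;O_t)+\kappa)\big)$.

Since $K=O(L)$, one atom contributes $O(L^3\mathcal I_t+L^4\kappa)$. Sum over the atoms. □

We now bound the regret of one round.

**LEMMA 4.4.** *TPM satisfies*

$$\begin{aligned}\mathbb E_t[f_t(x_t)-f_t(U)]\le{}&\mathbb E_t[f_t(\mu_t-b_{t+1})-f_t(\mu_t)]\\&-\mathbb E_t[f_t(\mu_t-2\hat b_t)-f_t(\mu_t-\hat b_t)]+9\Delta_t+O(1/n).\end{aligned}\tag{12}$$

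PROOF. We drop the index $t$ where possible. We use $f(x_t)=f(z)$, $h\le f$ and $|9\phi|\le1$. By (7), (8) and the tail bound on $\phi$, doing so introduces a total expected error of $O(1/n)$.

Put $\bar z:=\mu+\hat b$ and $\varphi(s):=f(\bar z+s\hat b)$. Given the sign of $\sum_i\gamma_i$, the mean of $\zeta$ is $\pm3\hat b$. Jensen's inequality and $h(\bar z)\le f(\bar z)$ give

$$\tfrac12\mathbb E[\varphi(3)+\varphi(-3)]\le\mathbb Ef(z)\le\mathbb E\varphi(0)+\mathcal E.\tag{13}$$

Let $\beta:=f(\mu)-h(\mu)\ge0$. Since $h(\mu)=2h(\bar z)-h(\bar z+\hat b)$,

$$\beta\le\varphi(-1)+\varphi(1)-2f(z)+2\langle g,\zeta\rangle.$$

Convexity and (13) yield $\mathbb E\beta\le2\mathcal E$.

Multiply $f(U)\ge h(U)$ by $1+9\phi\ge0$. We have $\mathbb E[\phi f(U)]=\mathbb E[\phi f(\mu)]=0$ and $h(U)=f(\mu)-\beta+\langle g,Y\rangle$. Therefore

$$\mathbb Ef(U)\ge\mathbb Eh(U)-\mathbb E\beta+9(\mathcal E-\Delta).$$

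Because $g$ is observed,

$$\mathbb Eh(U)=\mathbb Eh(\mu+b_{t+1})\ge\mathbb E[2f(\mu)-2\beta-f(\mu-b_{t+1})].$$

Combining these bounds with (13) gives

$$\mathbb E[f(z)-f(U)]\le\mathbb E[\varphi(0)-\varphi(-1)]+\mathbb E[f(\mu-b_{t+1})-f(\mu)]-2\mathcal E+9\Delta.$$

Finally, every convex $\varphi$ satisfies

$$\varphi(0)-\varphi(-1)+\varphi(-3)-\varphi(-2)\le\varphi(3)+\varphi(-3)-2\varphi(0).$$

To see this, subtract a supporting line at zero, which changes neither side. By (13), the right side has expectation at most $2\mathcal E$. This proves (12). □

The main result follows.

**THEOREM 4.5.** *There is an absolute constant $C$ with the following property. Given $\mathcal X$, $M$, $T$ and $V\ge0$, there is a randomized learner using one subgradient per round such that*

$$\mathbb ER(T,u)\le R^*:=B\sqrt V+CMBd^{3/4}\log^7(2dT)$$

*for every $u\in\mathcal X$ and every environment that satisfies Assumption 2.1 and $\mathbb EV_T\le V$.*

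PROOF. Sum (12) over $t$. Pair the first bracket of round $t-1$ with the second bracket of round $t$. By (7), $b_t=\hat b_t+r_t$ and $\sigma_t\le2$,

$$\begin{aligned}&[f_{t-1}(\mu_t-2b_t)-f_{t-1}(\mu_t-b_t)]-[f_t(\mu_t-2\hat b_t)-f_t(\mu_t-\hat b_t)]\\&\qquad\le\sigma_t\|\hat b_t\|+3\|r_t\|\le\sigma_t\|b_t\|+5\|r_t\|.\end{aligned}$$

The unpaired brackets contribute at most 2. For $\eta>0$, use $\sigma_t\|b_t\|\le\eta\sigma_t^2/2+\|b_t\|^2/(2\eta)$. Lemmas 4.1–4.3 then show, for every finitely supported prior, that

$$\mathbb E\Big[R(T,U)-\frac\eta2V_T\Big]\le\frac1{2\eta}+O(L^7\tau^{-3}).\tag{14}$$

Take $\eta=(V+1)^{-1/2}$ and consider the zero-sum game with the payoff inside this expectation. Actions and observations are rounded, so the learner has finitely many deterministic strategies. TPM is a mixture of them.

The opponent chooses a deterministic environment and a point of $\mathcal N$. Its payoff vectors form a bounded subset of a finite-dimensional space. Apply the minimax theorem to finer and finer finite nets of that subset, and take a convergent subsequence of the learner's optimal mixtures. The limit satisfies (14) against every deterministic environment and every point of $\mathcal N$.

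Randomized environments follow by conditioning on their seeds. Rounding an arbitrary comparator costs at most $T\varepsilon$. Finally, $\eta V/2+1/(2\eta)\le\sqrt V+1$. Rescaling restores $M$ and $B$. □

The earlier guarantees can be retained at the same time.

**COROLLARY 4.6.** *Suppose $V_T\le V$ always holds. Let $\mathcal A$ be a learner whose regret after $t$ rounds is bounded by an observable, nonnegative, nondecreasing quantity $S_t$. Then some learner satisfies*

$$\mathbb ER(T,u)\le2\,\mathbb E\min\{S_T,R^*\}+2MB,$$

*where $S_T$ is the value obtained by running $\mathcal A$ alone.*

PROOF. Run $\mathcal A$ through the first round with $S_t>R^*$, and use Theorem 4.5 for the remaining rounds. The first phase costs at most $\min\{S_T,R^*\}+2MB$. The second occurs only if $S_T>R^*$, and its conditional expected cost is at most $R^*$. □

**REMARK 4.7.** Taking $\mathcal A$ to be NASA gives, up to a constant factor, the minimum of (2) and (3). Taking an optimistic method retains its bound in terms of consecutive observed subgradients [13]. For nonsmooth losses, both earlier bounds can be of order $MB\sqrt T$ however small $V$ is. Bound (3) is smaller once $V\ll M^2T$ and $T\gg d^{3/2}$, up to logarithms. Its leading term is optimal within a factor $\sqrt8$ on the ball when $V\le4M^2T$. Indeed, linear losses with independent random slopes $\pm\sqrt{V/(4T)}$ along one axis force regret $B\sqrt{V/8}$ by Khintchine's inequality.

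### 4.2 Optimality of the Additive Term

The exponent $3/4$ came from balancing the three terms of $\mathcal I_t$. The following theorem shows that no learner can improve it.

**THEOREM 4.8.** *There are absolute constants $c,C,d_0>0$ with the following property. Let $\mathcal X$ be a ball of radius $B$ in dimension $d\ge d_0$. Let $T\ge d^{3/2}$, and let $1\le N\le d^{1/4}$ be an integer. For every randomized learner, even one that also observes $f_t(x_t)$, there are a fixed $u\in\mathcal X$ and an environment satisfying Assumption 2.1 such that*

$$V_T\le CM^2d^{3/2}N^{-5/2}\quad\text{always},\qquad\mathbb ER(T,u)\ge cMBd^{3/4}N^{-3/4}.$$

PROOF. See Appendix B. □

**COROLLARY 4.9.** *In this setting, suppose regret $QB\sqrt V+A\cdot MB$ is achievable for every known budget $V$, where $1\le Q\le c'd^{1/8}$. Then $A\ge c'd^{3/4}Q^{-3/2}$. Here $c'>0$ is an absolute constant.*

PROOF. Take $N=\lceil4CQ^2/c^2\rceil$ in Theorem 4.8, and let $V$ be its variation bound. Then $QB\sqrt V$ is at most half of the lower bound. □

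## 5. TPM FOR STOCHASTIC OPTIMIZATION

Let the losses be i.i.d. with mean $\Phi$. For nonsmooth losses, Theorem 5.2 of [12] contains a term of order $MB/\sqrt T$ even without noise. Marsden et al. [10] remove this term under a pointwise variance bound, at the cost of a factor $\sqrt d$ in the noise term. Under a stronger, uniform noise bound, Theorem 4.5 avoids both costs.

**THEOREM 5.1.** *Suppose Assumption 2.1 holds and the Lipschitz constant of $f_t-\Phi$ has second moment at most $\sigma^2$. Then some learner's average iterate $\bar x_T$ satisfies*

$$\mathbb E\Phi(\bar x_T)-\min_{\mathcal X}\Phi\le\frac{2B\sigma}{\sqrt T}+\frac{CMBd^{3/4}\log^7(2dT)}T.$$

PROOF. The triangle inequality gives $\mathbb EV_T\le4\sigma^2T$. Apply Theorem 4.5 at a minimizer of $\Phi$. Then use the independence of $f_t$ and $x_t$, and Jensen's inequality. □

## 6. CONCLUSIONS

In Euclidean OCO with one subgradient per round, smoothness is unnecessary for regret of order $B\sqrt V$. The optimal additive cost of dropping it is $MBd^{3/4}$, up to logarithmic factors.

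Our learner needs $T$, $M$ and $V$, and it is obtained from a very large finite game. We therefore claim no efficient implementation and report no experiments. The lower bound uses an environment that reacts to past plays. We leave open the optimal exponent for oblivious environments and for the non-Euclidean norms allowed in [12].

## APPENDIX

## A. TECHNICAL LEMMAS

**LEMMA A.1.** *Suppose that under each of $\mathbb P$ and $\mathbb Q$, the law of $G$ is a mixture of centered Gaussians with variances at most 4. If $|\Psi|\le\lambda\le n$, then, up to a negligible error,*

$$|\mathbb E_{\mathbb P}[G\Psi]-\mathbb E_{\mathbb Q}[G\Psi]|\le2L\big(2\lambda\,\mathrm{KL}(\mathbb P\|\mathbb Q)+\lambda^{-1}\mathbb E_{\mathbb Q}\Psi^2\big).$$

PROOF. Truncate $G$ at $2L$. For densities $p,q$ of the two laws,

$$|p-q|\le(\sqrt p-\sqrt q)^2+2\sqrt q\,|\sqrt p-\sqrt q|.$$

Young's inequality gives $\int|\Psi||p-q|\le2\lambda H^2(\mathbb P,\mathbb Q)+\lambda^{-1}\mathbb E_{\mathbb Q}\Psi^2$. Now use $H^2\le\mathrm{KL}$. □

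**LEMMA A.2.** *Let $f$ be convex and 1-Lipschitz. Let $z=\bar z+A\omega$, where $\omega$ is standard Gaussian and $\|A\|\le1$. Suppose $\|g(\omega)\|\le1$ and*

$$f(z)+\langle g,y-z\rangle\le f(y)+e(\omega)\quad\text{whenever }\|y-z\|\le1,$$

*with $\mathbb Ee=O(\varepsilon)$. Then, for unit vectors $w,w'$,*

$$\mathbb E[\langle\omega,w'\rangle\langle g,Aw\rangle]=\mathbb E[\langle\omega,w\rangle\langle g,Aw'\rangle]+O(\varepsilon^{1/4}).$$

PROOF. Put $F(\omega):=f(\bar z+A\omega)$. Gaussian integration by parts gives

$$\mathbb E[\langle\omega,w'\rangle\partial_wF]=\mathbb E\big[(\langle\omega,w\rangle\langle\omega,w'\rangle-\langle w,w'\rangle)F\big],$$

which is symmetric in $w,w'$. For $0<s\le1$, comparison with the forward and backward difference quotients gives

$$s|\langle g,Aw\rangle-\partial_wF|\le F(\omega+sw)+F(\omega-sw)-2F(\omega)+e.$$

The second derivative of $s\mapsto\mathbb EF(\omega+sw)$ equals $\mathbb E[\langle\omega,w\rangle\partial_wF(\omega+sw)]\le1$. The right side above therefore has mean at most $s^2+O(\varepsilon)$.

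Taking $s=\sqrt\varepsilon$ shows that $\langle g,Aw\rangle-\partial_wF$ has mean absolute value $O(\sqrt\varepsilon)$. It is bounded by 2, so its second moment is also $O(\sqrt\varepsilon)$. The Cauchy–Schwarz inequality completes the proof. □

## B. PROOF OF THEOREM 4.8

PROOF. We use a ball of radius 3 and subgradients of norm at most 6. Rescaling gives the general statement. Notation in this appendix is independent of Section 3.

**Construction.** Let $D$ be the largest multiple of $10N$ that is at most $d/2$, and set

$$m:=\Big\lfloor\tfrac1{35}\sqrt{d/N^3}\Big\rfloor,\qquad k:=150mN,\qquad\alpha:=\frac1{4m},\qquad\nu^2:=\frac{2mN}D.$$

For large $d$ we have $D\ge d/4$, $m\ge1$ and $d^{3/8}\le k\le d/2$. Also $k\nu^2\le1/N$ and $mk\le D$. Write $x=(x^0,x^1)\in\mathbb R^k\times\mathbb R^D$ and ignore any other coordinates.

Draw $\theta$ uniformly from the unit sphere of $\mathbb R^k$. Independently, draw $w_1,\dots,w_D\sim N(0,\mathrm{Id}_k)$ and set $\mu_j:=0$. Using these initial values, fix

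$$c_j:=\langle w_j,\theta\rangle,\qquad u:=\big(\theta,(c_j/\sqrt D)_{j\le D}\big).$$

Partition the $D$ indices into groups of size $10N$. Visit the groups cyclically, $m$ times each. A visit lasts $N$ rounds, so there are $T_0=mD/10\le T$ active rounds. Later losses are zero.

During a visit to a group $S$, use

$$\lambda_j(x):=s_j\Big(x_j^1-\frac{\mu_j+\langle w_j,x^0\rangle}{\sqrt D}\Big),\qquad f_t(x):=\max\Big\{0,\max_{j\in S}\lambda_j(x)\Big\}+\langle\xi_t,x^0\rangle.$$

The vectors $\xi_t\sim N(0,\nu^2\mathrm{Id}_k)$ are fresh. The oracle reports the gradient of a maximizing affine piece, breaking ties in a fixed order. The signs $s_j$ and the updates of $(\mu_j,w_j)$ are specified next.

We maintain a record $\mathcal H$ that contains the learner's seed and everything it observes, together with some information it does not observe. The following property will hold throughout.

> **(P)** The direction $\theta$ is independent of $\mathcal H$. Given $(\mathcal H,\theta)$, the current $w_j$ are independent with laws $N(\hat w_j,v_jQ_j)$. The means $\hat w_j$, scalars $v_j$ and orthogonal projections $Q_j$ depend only on $\mathcal H$.

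Initially $\hat w_j=0$, $v_j=1$ and $Q_j=\mathrm{Id}$. At the start of a visit, for each $j\in S$, take a fresh standard Gaussian vector $G_j$ and define

$$\chi_j:=\frac\alpha{v_j}(w_j-\hat w_j)+\sqrt{\alpha(1-\alpha/v_j)}\,Q_jG_j,\qquad\delta_j:=\sqrt{\frac{r_j}k}\,\frac{\langle\chi_j,\theta\rangle}{\|Q_j\theta\|},$$

where $r_j:=\operatorname{rank}Q_j$. Update

$$w_j\leftarrow w_j-\chi_j,\qquad\mu_j\leftarrow\mu_j+\delta_j,\qquad v_j\leftarrow v_j-\alpha,\qquad s_j:=-\operatorname{sign}\delta_j,$$

and append $\delta_j$ to $\mathcal H$. In each round, append $\langle w_j,x_t^0\rangle$ for all $j\in S$, and then append the reported subgradient. These data also determine $f_t(x_t)$.

**Verification of (P).** Given $(\mathcal H,\theta)$ before an update, $\chi_j$ and $w_j-\chi_j$ are jointly Gaussian and uncorrelated. Their laws are $N(0,\alpha Q_j)$ and $N(\hat w_j,(v_j-\alpha)Q_j)$. Thus the $\delta_j\sim N(0,\alpha r_j/k)$ are independent of each other and of the updated vectors. Their laws do not involve $\theta$, so the update preserves (P).

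Observing $\langle w_j,x_t^0\rangle$ replaces $Q_j$ by the projection onto $\operatorname{range}(Q_j)\cap(x_t^0)^\perp$. After these observations, the record determines the maximizing piece. The subgradient then reveals either pure noise or one $w_j$ with isotropic Gaussian noise of variance $D\nu^2=2mN$. In the latter case, $1/v_j$ increases by $1/(2mN)$.

All these observations have conditional laws that do not involve $\theta$. Gaussian conditioning therefore preserves (P). The environment can compute the updated parameters from past plays and its own variables.

Each index takes part in $m$ visits and $mN$ rounds. A noisy observation lowers $v_j\le1$ by at most $1/(2mN)$. Hence

$$r_j\ge k-mN\ge k/2,\qquad v_j\ge1-m\alpha-\tfrac12=\tfrac14\ge\alpha.$$

The construction is therefore well defined almost surely.

**The comparator's loss.** Put $e_j:=\mu_j+\langle w_j,\theta\rangle-c_j$, so that $|\lambda_j(u)|=|e_j|/\sqrt D$. An update changes $e_j$ by

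$$\delta_j\Big(1-\frac{\|Q_j\theta\|}{\sqrt{r_j/k}}\Big).$$

These are martingale increments for the filtration generated by $(\mathcal H,\theta)$. Their conditional variances are $\alpha(\sqrt{r_j/k}-\|Q_j\theta\|)^2$.

By (P), $\theta$ is uniform given $Q_j$. For a projection $Q$ of rank $r$, the variable $\|Q\theta\|^2$ has mean $r/k$ and variance $2r(k-r)/(k^2(k+2))$. Consequently,

$$\mathbb E\big(\sqrt{r/k}-\|Q\theta\|\big)^2\le\frac kr\operatorname{Var}\|Q\theta\|^2\le\frac{2mN}{k^2}.$$

Thus $\mathbb Ee_j^2\le2\alpha m^2N/k^2$ at all times. In every active round,

$$\mathbb E\max_{j\in S}|\lambda_j(u)|\le\Big(\frac1D\sum_{j\in S}\mathbb Ee_j^2\Big)^{1/2}\le\frac{\sqrt{20}}{150}\sqrt{\frac\alpha D}\le\frac1{32}\sqrt{\frac\alpha D}.\tag{15}$$

**The learner's loss.** Fix a visit. Condition on the preceding record, $\theta$, the updated vectors $w_j$, the magnitudes $|\delta_j|$, and the noises $\xi_t$ of this visit. The signs $s_j$ remain independent and uniform. Moreover,

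$$\lambda_j(x)=s_jA_j(x)+|\delta_j|/\sqrt D,$$

where the affine function $A_j$ is fixed by the conditioning.

Fix a round $t$ of the visit. Let $x_t^{(j)}$ be the point the learner would play if piece $j$ were deleted during this visit. This point does not depend on $s_j$. Since $\delta_j$ has conditional variance at least $\alpha/2$ before the update, the event

$$E_j:=\big\{s_jA_j(x_t^{(j)})\ge0,\ |\delta_j|\ge\sqrt\alpha/2\big\}$$

has unconditional probability at least $\frac12\Pr(|N(0,1)|\ge1/\sqrt2)>0.23$.

The number of these events that occur is at most $10N$ and has mean at least $2.3N$. It is therefore at least $N$ with probability at least $1/8$.

Fewer than $N$ pieces have been reported earlier in the visit. So, on this event, some $E_j$ occurs for a piece that has not been reported. Deleting that piece changes none of the earlier feedback, which gives $x_t=x_t^{(j)}$. Hence

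$$\mathbb E\max\Big\{0,\max_{j\in S}\lambda_j(x_t)\Big\}\ge\frac1{16}\sqrt{\frac\alpha D}.\tag{16}$$

The fresh linear noise contributes zero expected regret. By (15) and (16),

$$\mathbb ER(T,u)\ge\frac{T_0}{32}\sqrt{\frac\alpha D}=\frac{\sqrt{mD}}{640}=\Omega(d^{3/4}N^{-3/4}).\tag{17}$$

**Enforcing the constraints.** A standard Gaussian vector in $\mathbb R^k$ has norm above $2\sqrt k$ with probability at most $e^{-k/2}$. Outside an event of probability $d^{O(1)}e^{-k/2}$, we therefore have throughout

$$\|u\|\le3,\qquad\|\xi_t\|\le2/\sqrt N,\qquad\|w_j\|\le2\sqrt k+2m\sqrt{\alpha k}\le3\sqrt D.$$

If a bound on $\xi_t$ or $w_j$ fails, use zero losses from that round onward. If $\|u\|>3$, replace $u$ by zero. The original and modified regrets have second moments $d^{O(1)}$. By the Cauchy–Schwarz inequality, these modifications change (17) by $o(1)$.

All subgradients now have norm at most 6. At visit boundaries and at the switch to zero losses, $\sigma_t\le12$. In all other rounds, $\sigma_t\le4/\sqrt N$. Hence

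$$V_T=O(T_0/N)=O(d^{3/2}N^{-5/2})$$

on every run. Finally, $u$ was drawn before the game. By averaging, we may fix the initial $(\theta,w_1,\dots,w_D)$, and hence $u$, while retaining the lower bound. □
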